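\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\toP}{\xrightarrow{P}}

\begin{document}
\title{Stability of Multilevel Dictionaries:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multilevel dictionary learning fits a few lines to the data, fits further lines to the residuals, and repeats. Thiagarajan, Ramamurthy and Spanias stated that this procedure is asymptotically stable under a complete change of the training set if every level has a unique minimizer, and otherwise under a change of $o(\sqrt T)$, but not $\Omega(\sqrt T)$, of the $T$ samples. We prove the first assertion by compactness, for every bounded distribution, with no density assumption and no empirical process theory. We prove the $\sqrt T$ threshold when multiple minimizers occur only in the first level, using Sperner's theorem in place of a Gaussian limit process. When they occur in a later level, both halves of the threshold assertion can fail, as we show by two planar examples. The original theorem therefore cannot be proved in full, and what we prove is a corrected form of it.
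\end{abstract}

\section{Introduction}

\subsection{Multilevel Learning}
A sparse model approximates each data vector with a few atoms from a dictionary. The multilevel dictionary (MLD) algorithm of Thiagarajan, Ramamurthy and Spanias \cite{MLD} learns the atoms greedily. Each level runs K-hyperline clustering \cite{He}, subtracts from every training vector its projection on the nearest line, and hands the residuals to the next level.

The main theorem of \cite{MLD} is its Theorem 4.3, which says that this algorithm is stable. Its proof and Section I-D of that paper spell out three assertions about the dictionaries learned from two sets of $T$ i.i.d.\ samples of the same distribution, as $T\to\infty$.
\begin{itemize}
\item[(S1)] If every level has a unique minimizer, the dictionaries become close, even for disjoint training sets.
\item[(S2)] If some level has several minimizers, they become close provided the sets differ in $o(\sqrt T)$ samples.
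\item[(S3)] In the latter case, stability fails for a change of $\Omega(\sqrt T)$ samples.
\end{itemize}
The data in each level are assumed to have norms bounded above and below, and a density bounded below on the sets that carry them.

\subsection{Stability in Clustering}
The proof in \cite{MLD} imports the stability of one level from \cite{Khyp,RC}. That result uses covering numbers and the theorem of Caponnetto and Rakhlin on Donsker classes \cite{CR}, which passes to a Gaussian limit and adapts a uniqueness argument of Kim and Pollard \cite{KP}. Sharp bounds for the Gaussian problem were recently obtained by Ota \cite{Ota}. Elementary binomial estimates are known to suffice for finitely many minimizers or hypotheses \cite{RC,RS}. To the one-level result, \cite{MLD} adds a geometric estimate for the atoms and an induction on the residual distributions. We know of no other treatment of the multilevel statement.

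Several ideas used below are classical. Consistency of clustering by compactness goes back to Pollard \cite{Pollard}, and Jaffe \cite{Jaffe} derives it from continuity in the underlying measure. Lemma \ref{lem:ties} is the analogue for lines of the fact that the cell boundaries of an optimal quantizer carry no mass \cite{GL}. Lemma \ref{lem:level} compares two neighborhoods at a time, as in \cite{KP,CR}, and uses Sperner's theorem as Erd\H{o}s did for the Littlewood--Offord problem \cite{Erdos}. The perturbed distributions in the instability proofs are Le Cam's contiguous alternatives \cite{vdV}. Slow convergence of cluster centers at a degenerate minimum was studied by Radchenko \cite{Rad}.

\subsection{Contributions}
We prove (S1) assuming only that the data are bounded (Section \ref{sec:mld}). The key observation is that optimality alone makes the residual map continuous almost everywhere. We prove (S2) when multiple minimizers occur only in the first level, and (S3) whenever they occur in that level (Sections \ref{sec:mld} and \ref{sec:inst}). The set of minimizers may be infinite. The stability proofs use no covering numbers, central limit theorem or Gaussian process, and no result of \cite{MLD,Khyp,RC,CR} is invoked anywhere.

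We do not prove (S2) and (S3) for multiple minimizers in a later level, because both are false there (Section \ref{sec:counter}). The induction in \cite{MLD} treats residual distributions that are asymptotically close as if they were equal. The choice among several minimizers is sensitive to perturbations of order $T^{-1/2}$, and the error inherited from an earlier level can be much larger than that.

\section{Background}

\subsection{K-hyperline Clustering}
All distributions are supported in the ball $\|y\|\le R$ of $\mathbb R^M$, and $\mu f$ denotes $\int f\,d\mu$. A sub-dictionary $\Psi=[\psi_1\cdots\psi_K]$ consists of $K$ unit vectors, taken up to order and signs. Let $\Delta(\Psi,\Lambda)$ be the least Frobenius distance between $\Psi$ and $\Lambda$ over orders and signs. This makes the sub-dictionaries a compact metric space, and $\Delta\to0$ means that the atoms can be paired with angles tending to zero.

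The distortion function $g_\Psi(y)=\|y\|^2-\max_j(y^\top\psi_j)^2$ is continuous and satisfies
\begin{equation}\label{eq:lip}
0\le g_\Psi\le R^2,\qquad |g_\Psi-g_\Lambda|\le 2R^2\Delta(\Psi,\Lambda).
\end{equation}
An atom $\psi_j$ attaining the maximum is called \emph{best} for $y$. The residual is $\rho_\Psi(y)=y-(y^\top\psi_j)\psi_j$, with ties broken by any measurable rule. We write $\cM(\mu)$ for the nonempty compact set of minimizers of $\mu g_\Psi$, and put $\Delta_P(\Psi,\Lambda)=P|g_\Psi-g_\Lambda|$.

\subsection{The MLD Algorithm}
Fix the number of levels $L$ and their sizes $K_1,\dots,K_L$. Let $\cD(\mu)$ be the set of dictionaries $\boldsymbol\Psi=(\Psi_1,\dots,\Psi_L)$ such that
\[
\mu_1=\mu,\qquad \Psi_l\in\cM(\mu_l),\qquad \mu_{l+1}=\mu_l\circ\rho_{\Psi_l}^{-1}.
\]
The distance $\Delta$ between two dictionaries is the maximum over their levels. For data distributed as $P$, every level has a unique minimizer exactly when $\cD(P)$ is a single point. We say that \emph{multiple minimizers occur only in the first level} if the members of $\cD(P)$ are determined by their first levels.

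A \emph{$P$-sample} is a list $Y=(y_1,\dots,y_T)$ of i.i.d.\ vectors with law $P$. The empirical law of any list $Y$ is denoted by $P_Y$. As in the analysis of \cite[Sec.~IV]{MLD}, each level minimizes its empirical objective and passes on all $T$ residuals. Thus the algorithm is any measurable choice $\boldsymbol\Psi(Y)\in\cD(P_Y)$.

\subsection{Standard Facts}
The stability proofs use two textbook facts.
\begin{itemize}
\item[(F1)] The empirical laws of an i.i.d.\ sequence converge weakly to its law, almost surely. Weakly convergent laws on $\mathbb R^M$ can be realized by almost surely convergent random vectors \cite[Ch.~11]{Dudley}.
\item[(F2)] An antichain in $\{0,1\}^n$ has at most $\binom n{\lfloor n/2\rfloor}\le 2^n/\sqrt{n+1}$ elements \cite{Sperner}.
\end{itemize}
The instability proof also uses the usual bound for a Lipschitz parametric class \cite[Ex.~19.7, Cor.~19.35]{vdV}: for every law $Q$ on the ball and a $Q$-sample $Y$,
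\begin{equation}\label{eq:dev}
\E\sup_\Psi|P_Yg_\Psi-Qg_\Psi|\le C_0/\sqrt T,\qquad C_0=C_0(M,K,R).
\end{equation}
The counterexamples use two further facts. An empirical distribution function has uniform error $O_P(T^{-1/2})$ \cite[Sec.~19.1]{vdV}. By the Berry--Esseen theorem, a normalized sum of bounded, centered, nonconstant i.i.d.\ variables gives every interval its limiting Gaussian probability up to $O(T^{-1/2})$, uniformly \cite[Ch.~XVI]{Feller}.

\section{Stability and Generalization}
The argument has three steps: (a) stability of one level, (b) passage from distortion functions to atoms, and (c) continuity of the residual distribution. Assertion (S1) needs only Lemmas \ref{lem:limit}, \ref{lem:ties} and \ref{lem:res}.

\subsection{Level-wise Stability}

\begin{lemma}\label{lem:limit}
Let $\mu_n\to\mu$ weakly and $\Psi_n\to\Psi$. Then $\mu_ng_{\Psi_n}\to\mu g_\Psi$. If $\Psi_n\in\cM(\mu_n)$ for all $n$, then $\Psi\in\cM(\mu)$.
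\end{lemma}
\begin{IEEEproof}
The first claim follows from \eqref{eq:lip} and the continuity of $g_\Psi$. For the second, pass to the limit in $\mu_ng_{\Psi_n}\le\mu_ng_\Lambda$.
\end{IEEEproof}

\begin{lemma}\label{lem:level}
Let $Y$ be a $P$-sample, and obtain $Y'$ by changing at most $m=o(\sqrt T)$ entries within the ball, in a way that may depend on $Y$. If $\Psi\in\cM(P_Y)$ and $\Lambda\in\cM(P_{Y'})$, then $\Delta_P(\Psi,\Lambda)\toP0$.
\end{lemma}
\begin{IEEEproof}
Take two members of $\cM(P)$ at positive $\Delta_P$-distance. The difference of their distortion functions has mean zero, so it takes both signs with positive probability. By \eqref{eq:lip}, the two members have open neighborhoods $U,V$ such that, for some $c>0$ and some sets $B^\pm$ of positive probability,
\begin{equation}\label{eq:sign}
\pm(g_{\Psi'}-g_{\Lambda'})\ge c\ \text{ on }B^\pm\qquad(\Psi'\in U,\ \Lambda'\in V).
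\end{equation}
Put
\[
D(Y)=\inf_{\Psi'\in U}\sum_i g_{\Psi'}(y_i)-\inf_{\Lambda'\in V}\sum_i g_{\Lambda'}(y_i).
\]
Replace an entry $v\in B^-$ by $u\in B^+$. The first infimum changes by at least $\inf_U[g_{\Psi'}(u)-g_{\Psi'}(v)]$, and the second by at most $\sup_V[g_{\Lambda'}(u)-g_{\Lambda'}(v)]$. By \eqref{eq:sign}, $D$ increases by at least $2c$.

Let $p=\min_\pm P(B^\pm)$ and write $P=\frac p2P(\cdot|B^+)+\frac p2P(\cdot|B^-)+(1-p)P^\circ$, where $P^\circ$ is a probability law. Thus, with probability $p$, an entry is generated by drawing one point from each of $B^+$ and $B^-$ and choosing between them with a fair coin. Condition on everything except the $n$ coins so used. The outcomes that put $D$ in a given interval of length $c$ form an antichain, and so have probability at most $(n+1)^{-1/2}$. Since $n$ is binomial, $\E(n+1)^{-1}\le1/(pT)$. Hence
\begin{equation}\label{eq:anti}
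\Prob\bigl(|D(Y)|\le 2mR^2\bigr)\le\frac{4mR^2/c+1}{\sqrt{pT}}\longrightarrow0 .
\end{equation}
If $(\Psi,\Lambda)\in U\times V$, then $D(Y)\le0\le D(Y')$. As $|D(Y)-D(Y')|\le2mR^2$, this event has vanishing probability by \eqref{eq:anti}.

Given $\delta>0$, cover the compact set of pairs in $\cM(P)^2$ with $\Delta_P\ge\delta$ by finitely many such products $U\times V$. The uncovered pairs of sub-dictionaries with $\Delta_P\ge\delta$ form a compact set disjoint from $\cM(P)^2$. Both $P_Y$ and $P_{Y'}$ tend weakly to $P$ in probability, so Lemma \ref{lem:limit} shows that $(\Psi,\Lambda)$ also lies in that set with vanishing probability.
\end{IEEEproof}

\subsection{From Distortion Functions to Cluster Centers}
Compactness will remove the need for a quantitative estimate. The following qualitative statement suffices.

\begin{lemma}\label{lem:ident}
If $P$ has a density on $\mathbb R^M$, and $\Psi,\Lambda\in\cM(P)$ satisfy $\Delta_P(\Psi,\Lambda)=0$, then $\Psi=\Lambda$.
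\end{lemma}
\begin{IEEEproof}
The case $M=1$ is trivial, so let $M\ge2$. Each $\psi_j$ is the only best atom on a set of positive probability. Otherwise we could delete it at no cost and reinsert it through a support point lying on none of the lines, which would lower $Pg_\Psi$. In particular the $K$ lines of $\Psi$ are distinct. For each $j$ there is then an atom $\lambda_k$ of $\Lambda$ with $(y^\top\psi_j)^2=(y^\top\lambda_k)^2$ on a set of positive volume. This forces $\psi_j=\pm\lambda_k$.
\end{IEEEproof}

\subsection{Stability of the MLD Algorithm}\label{sec:mld}
The residual can jump where two atoms are tied. At a minimizer, such jumps have probability zero, whatever the distribution.

\begin{lemma}\label{lem:ties}
If $\Psi\in\cM(\mu)$, then for $\mu$-almost every $y$ all best atoms give the same residual.
\end{lemma}
\begin{IEEEproof}
Assign every point measurably to a best atom, and let $C_j$ be the cluster of $\psi_j$. By optimality, $\psi_j$ maximizes $\int_{C_j}(y^\top\psi)^2d\mu$ over unit vectors $\psi$. It is therefore an eigenvector of $\int_{C_j}yy^\top d\mu$, that is,
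\begin{equation}\label{eq:eig}
\int_{C_j}(y^\top\psi_j)\bigl(y-(y^\top\psi_j)\psi_j\bigr)\,d\mu=0 .
\end{equation}
Let $A$ be any Borel set on which $\psi_j$ and $\psi_k$ are both best, with $k\ne j$. We may assign $A$ to either atom and leave the other assignments fixed. Subtracting the two instances of \eqref{eq:eig} shows that the integral over $A$ vanishes. Since $A$ is arbitrary, the integrand vanishes at almost every such tied point. There, either $y^\top\psi_j=0$ and every best atom leaves the residual $y$, or $y$ is parallel to $\psi_j$ and every best atom leaves the residual $0$.
\end{IEEEproof}

In particular, $\cD(\mu)$ does not depend on how ties between atoms are broken.

\begin{lemma}\label{lem:res}
If $\mu_n\to\mu$ weakly and $\Psi_n\to\Psi\in\cM(\mu)$, then $\mu_n\circ\rho_{\Psi_n}^{-1}\to\mu\circ\rho_\Psi^{-1}$ weakly.
\end{lemma}
\begin{IEEEproof}
Choose orders and signs so that the atoms converge, and realize the laws by vectors $y_n\to y$ almost surely. An index that is not best for $(\Psi,y)$ is eventually not best for $(\Psi_n,y_n)$. By Lemma \ref{lem:ties}, $\rho_{\Psi_n}(y_n)\to\rho_\Psi(y)$ almost surely.
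\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $P$ be any law on the ball, and let $Y$ be a $P$-sample.
\begin{itemize}
\item[(a)] The distance from $\boldsymbol\Psi(Y)$ to $\cD(P)$ tends to zero in probability, even after $o(T)$ arbitrary changes to $Y$. In particular, if every level has a unique minimizer, then $\Delta(\boldsymbol\Psi(Y),\boldsymbol\Psi(Y'))\toP0$ for any second $P$-sample $Y'$.
\item[(b)] Suppose that distinct members of $\cD(P)$ have first levels at positive $\Delta_P$-distance. This holds if $P$ has a density and multiple minimizers occur only in the first level. Then $\Delta(\boldsymbol\Psi(Y),\boldsymbol\Psi(Y'))\toP0$ whenever $Y'$ results from $o(\sqrt T)$ arbitrary changes to $Y$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) Suppose that $\mu^n\to P$ weakly, $\boldsymbol\Psi^n\in\cD(\mu^n)$ and $\boldsymbol\Psi^n\to\boldsymbol\Psi$. If the input laws of level $l$ converge, Lemma \ref{lem:limit} shows that $\Psi_l$ is a minimizer for their limit. Lemma \ref{lem:res} then shows that the input laws of level $l+1$ converge to the corresponding residual law. By induction, $\boldsymbol\Psi\in\cD(P)$.

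Thus $\cD(P)$ is closed. By compactness, $\cD(\mu)$ lies within any prescribed distance of $\cD(P)$ once $\mu$ is weakly close enough to $P$. Apply this to the empirical law, whose convergence is unaffected by $o(T)$ changes.

(b) The sufficient condition follows from Lemma \ref{lem:ident}. By hypothesis, the continuous function
\[
\Delta_P(\Psi_1,\Lambda_1)+\Delta(\boldsymbol\Psi,\cD(P))+\Delta(\boldsymbol\Lambda,\cD(P))
\]
vanishes only if $\boldsymbol\Psi=\boldsymbol\Lambda$. It is therefore bounded away from zero on the compact set $\{\Delta(\boldsymbol\Psi,\boldsymbol\Lambda)\ge\delta\}$, for each $\delta>0$. At the learned pair it tends to zero in probability, by Lemma \ref{lem:level} and part (a).
\end{IEEEproof}

\subsection{Instability at the Square-Root Scale}\label{sec:inst}
We will move the dictionary by slightly perturbing $P$. The next lemma turns the perturbed samples into exact $P$-samples.

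\begin{lemma}\label{lem:couple}
Let $Q_T,Q'_T$ have densities $1+O(T^{-1/2})$ with respect to $P$, uniformly on the ball. Suppose that a $Q_T$-sample and a $Q'_T$-sample jointly satisfy a symmetric relation $E_T$ with probability bounded away from zero. Then there are two $P$-samples that satisfy $E_T$ with probability bounded away from zero, and are equal otherwise.
\end{lemma}
\begin{IEEEproof}
The likelihood ratio $dQ_T^{\otimes T}/dP^{\otimes T}$ has mean $(1+O(1/T))^T=O(1)$ under $Q_T^{\otimes T}$, and likewise for $Q'_T$. Restrict the joint law to the part of $E_T$ where both ratios are at most a large constant $b$. By Markov's inequality, the resulting measure $\nu$ has mass bounded away from zero. Its marginals are at most $bP^{\otimes T}$. Add to $\nu$ its image under exchange of the two samples, and divide by $2b$. The marginals are now equal and at most $P^{\otimes T}$. Place the missing mass on the diagonal.
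\end{IEEEproof}

\begin{theorem}\label{thm:inst}
Suppose that the first level has two minimizers at positive $\Delta_P$-distance, as any two distinct minimizers are when $P$ has a density. For every $c>0$ there are $\eta>0$ and $P$-samples $Y,Y'$, differing in at most $c\sqrt T$ entries, such that
\[
\liminf_{T\to\infty}\Prob\bigl(\Delta_P(\Psi_1(Y),\Psi_1(Y'))\ge\eta\bigr)>0 .
\]
By \eqref{eq:lip}, the dictionaries are then also unstable in the distance $\Delta$.
\end{theorem}
\begin{IEEEproof}
For each $\Psi\in\cM(P)$ choose $\Lambda\in\cM(P)$ so that $\varphi=g_\Psi-g_\Lambda$ has $v=P\varphi^2>0$. Since $P\varphi=0$, the measure $Q_t=(1+t\varphi/\sqrt T)P$ is a probability law for fixed $t\ge0$ and large $T$. For $\Psi'$ in the open $\Delta_P$-ball $U$ of radius $v/(2R^2)$ about $\Psi$,
\[
Q_t(g_{\Psi'}-g_\Lambda)\ge\frac t{\sqrt T}\,P[\varphi(g_{\Psi'}-g_\Lambda)]\ge\frac{tv}{2\sqrt T}.
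\]
By \eqref{eq:dev}, for $t>0$ a $Q_t$-sample has its first level in $U$ with probability at most $4C_0/(tv)$.

Cover $\cM(P)$ by $J$ of these balls with their radii halved, and let $\delta$ be the least halved radius. Fix $t$ so large that all $J$ probability bounds are at most $1/(4J)$. By Theorem \ref{thm:main}(a), for each large $T$ some halved ball contains the first level of a $P$-sample with probability at least $1/(2J)$. Use the laws $Q_t$ attached to that ball.

Fix an integer $q\ge2tR^2/c$ and draw $Q_{kt/q}$-samples $Y^k$ for $0\le k\le q$. Couple them entry by entry so that corresponding entries of consecutive samples differ with probability at most $tR^2/(q\sqrt T)$. Consecutive samples then differ in at most $c\sqrt T$ entries, with probability tending to one. The first levels of $Y^0$ and $Y^q$ are at least $\delta$ apart with probability at least $1/(4J)$. So for some $k$, those of $Y^{k-1}$ and $Y^k$ are at least $\eta=\delta/q$ apart with probability at least $1/(4Jq)$. Apply Lemma \ref{lem:couple} to this pair.
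\end{IEEEproof}

Lemma \ref{lem:level} and Theorem \ref{thm:inst} do not require a density. They therefore apply to any level that receives i.i.d.\ vectors from a fixed law $P_l$, which is the level-wise setting of \cite[Sec.~IV-A]{MLD}.

\subsection{Generalization Analysis}
Generalization follows from the same lemmas. Take the samples to be initial segments of one i.i.d.\ sequence, so that $P_Y\to P$ almost surely. Every subsequence of the learned dictionaries has a further subsequence converging to a member of $\cD(P)$. Along it, apply Lemma \ref{lem:res} level by level, starting once from $P_Y$ and once from $P$. The laws of the training residuals and of the test residuals have the same limit in each level. By Lemma \ref{lem:limit}, the average training error and the expected test error differ by $o(1)$ almost surely, in each level and hence in total.

\section{Counterexamples Beyond the First Level}\label{sec:counter}
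This section is not needed for the proofs above. It shows that (S2) and (S3) fail for $M=L=K_1=2$ and $K_2=1$. The first level will have a unique but very flat minimum, so that its error is of order $T^{-1/6}$. That error will decide which minimizer the second level selects.

\subsection{Two Levels in the Plane}
Identify $\mathbb R^2$ with $\mathbb C$, put $\langle z,a\rangle=\operatorname{Re}(z\bar a)$, and write $y^2=we^{i\alpha}$ with $w=|y|^2$. Represent the line of an atom $\psi$ by $a=\psi^2$, so that opposite values of $a$ give orthogonal lines. The distortion of $y$ on this line is $d=(w-\langle y^2,a\rangle)/2$, and the complex square of its residual is $-da$.

Every pair of lines can be written as $a_\pm=e^{i\theta}(\sin\omega\pm i\cos\omega)$ with $|\theta|,|\omega|\le\pi/2$. For a law $\mu$, define
\[
S=\mu[y^2],\qquad N(\theta)=\mu\bigl[w|\sin(\alpha-\theta)|\bigr],\qquad H(\theta)=\mu\bigl[w\sgn\sin(\alpha-\theta)\bigr].
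\]
The first level assigns $y$ to $a_\pm$ according to the sign of $\sin(\alpha-\theta)$, and maximizes
\begin{equation}\label{eq:obj}
\langle S,e^{i\theta}\rangle\sin\omega+N(\theta)\cos\omega .
\end{equation}
Let $S_\pm$ and $W_\pm$ be the integrals of $y^2$ and $w$ over the two clusters. At an optimum, $a_\pm$ maximizes $\langle S_\pm,\cdot\rangle$ on the unit circle, so $\langle S_\pm,a_\pm\rangle a_\pm=S_\pm$. Twice the mean complex square of the residual is therefore
\begin{equation}\label{eq:gamma}
\Gamma=S-W_+a_+-W_-a_- .
\end{equation}
The second level selects the line $\Gamma/|\Gamma|$. If $\Gamma=0$, every line is a minimizer.

\subsection{The Data Distribution}
Let $F$ be even and $\pi$-periodic. On $[0,\pi/2]$, set $F(s)=1-s^2$ for $s\le1/4$, $F(s)=F_0$ for $1\le s\le5/4$, and $F(s)=0$ otherwise. Choose $F_0$ so that $\int_0^{\pi/2}F(s)\sin s\,ds=1$. The interval $[0,1/4]$ contributes at most $1/32$, so $F_0>3$. Put
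\[
f(\theta)=\frac14\int_0^{2\pi}|\sin(\alpha-\theta)|F(\alpha)\,d\alpha .
\]

\begin{lemma}\label{lem:flat}
We have $1-f(\theta)=\theta^4/12+O(\theta^6)$, and $1-f(\theta)\ge c\theta^4$ on $[-\pi/2,\pi/2]$ for some $c>0$.
\end{lemma}
\begin{IEEEproof}
The function $f$ is even, $\pi$-periodic and continuously differentiable, with $f(0)=1$ and $f''+f=F$ in the sense of distributions. Hence
\[
1-f(\theta)=\int_0^\theta\sin(\theta-s)(1-F(s))\,ds .
\]
This gives the expansion, and shows that $f<1$ on $(0,1]$. On $[5/4,\pi/2]$ we have $f(\theta)=f(\pi/2)\sin\theta$, where $f(\pi/2)=\int_0^{\pi/2}F(s)\cos s\,ds\le\frac14+\cot1<1$. On $[1,5/4]$ the function is convex, because $f\le(1+F_0)/4<F_0$. So $f<1$ there as well, and the lower bound follows by compactness.
\end{IEEEproof}

Let $h$ be an even Lipschitz function such that
\begin{equation}\label{eq:h}
h(\theta+\pi)=-h(\theta),\quad h(0)=0,\quad h=0\text{ on }[\tfrac14,\tfrac\pi2],\quad |h'|\le\tfrac12,\quad\int_0^{1/4}h(s)\cos s\,ds=0 .
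\end{equation}
Any even Lipschitz function on $[-1/8,1/8]$ that vanishes at $0$ extends to such an $h$ after multiplication by a small constant $\gamma>0$.

Draw $\alpha\in[0,2\pi)$ with density proportional to $(1-|\sin\alpha|)(F(\alpha)-h'(\alpha))$. Independently, draw $\tau$ uniformly from $[1,2]$ and a fair sign. Let $P$ be the law of
\[
y=\pm\sqrt w\,e^{i\alpha/2},\qquad w=\frac{2\tau^2}{1-|\sin\alpha|}.
\]
On the support of $P$, both $|y|$ and the planar density are bounded above and below by positive constants. For some $\kappa>0$ and all bounded measurable $u$, we have $\E[wu(\alpha)]=\frac\kappa4\int_0^{2\pi}u\,(F-h')\,d\alpha$. By periodicity and \eqref{eq:h}, the population quantities are
\[
S=0,\qquad N=\kappa f,\qquad H=\kappa h .
\]
By \eqref{eq:obj} and Lemma \ref{lem:flat}, the first level has the unique minimizer $a_\pm=\pm i$. Its residuals have length $\tau$, and $\Gamma=-i\kappa h(0)=0$. They are consequently uniform on the four segments at distances $1$ to $2$ from the origin along two orthogonal lines. Both levels thus meet the norm and density hypotheses of \cite{MLD}, and every line is a minimizer in the second level.

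\subsection{The Learned Dictionary}
Define
\[
X_\theta=\frac{\partial}{\partial\theta}\,w|\sin(\alpha-\theta)|=-w\cos(\alpha-\theta)\sgn\sin(\alpha-\theta),\qquad \xi=\frac1{\sqrt T}\sum_{j=1}^TX_0(y_j).
\]
The variable $X_0$ is bounded, with mean $\kappa f'(0)=0$ and variance $\sigma^2>0$. By the central limit theorem, both $\xi$ and $1/\xi$ are $O_P(1)$. A subscript $T$ marks quantities computed from $P_Y$.

\begin{lemma}\label{lem:asym}
Let $(\hat\theta,\hat\omega)$ describe the first level learned from a $P$-sample, and put $\theta_*=T^{-1/6}(3\xi/\kappa)^{1/3}$. Then
\[
\hat\theta=\theta_*\bigl(1+O_P(T^{-1/36})\bigr),\qquad \Gamma_T=-i\kappa e^{i\hat\theta}h(\hat\theta)+O_P(T^{-1/2}).
\]
\end{lemma}
\begin{IEEEproof}
The maximum of \eqref{eq:obj} over $\omega$ is $(N_T(\theta)^2+\langle S_T,e^{i\theta}\rangle^2)^{1/2}$, attained where $\tan\omega=\langle S_T,e^{i\theta}\rangle/N_T(\theta)$. Since $S_T=O_P(T^{-1/2})$ and $N_T(0)\toP\kappa$, it follows that
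\begin{equation}\label{eq:near}
N_T(\hat\theta)\ge\max N_T-O_P(T^{-1}),\qquad\hat\omega=O_P(T^{-1/2}).
\end{equation}
Also $\sup_\theta|H_T-\kappa h|=O_P(T^{-1/2})$. To see this, condition on the angles and order them. Kolmogorov's maximal inequality lets us replace each $\tau^2$ by its mean. What remains is the empirical error of functions of $\alpha$ with uniformly bounded variation, which is controlled by the error of the empirical distribution function. Almost surely at most one sample lies on a cluster boundary, so $W_+-W_-=H_T(\hat\theta)+O(1/T)$. The formula for $\Gamma_T$ now follows from \eqref{eq:gamma} and \eqref{eq:near}.

Let $G=N_T-\kappa f$, so that $G'(0)=\xi/\sqrt T$. Since $\alpha$ has a bounded density, $\E(X_s-X_0)^2=O(|s|)$, and hence $\E|G'(s)-G'(0)|=O(\sqrt{|s|/T})$. For all $|\theta|\le\pi/2$,
\begin{equation}\label{eq:rem}
\Bigl|G(\theta)-G(0)-\frac{\xi\theta}{\sqrt T}\Bigr|\le|\theta|^{4/3}\int_{-\pi/2}^{\pi/2}\frac{|G'(s)-G'(0)|}{|s|^{4/3}}\,ds ,
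\end{equation}
and the integral has mean $O(T^{-1/2})$. Together with \eqref{eq:near} and Lemma \ref{lem:flat}, this gives $\hat\theta^4\le|\hat\theta|\,O_P(T^{-1/2})+O_P(T^{-1})$. Thus $\hat\theta=O_P(T^{-1/6})$.

Uniformly for bounded $t$, \eqref{eq:rem} also gives
\[
T^{2/3}\bigl[N_T(tT^{-1/6})-N_T(0)\bigr]=\xi t-\frac{\kappa t^4}{12}+O_P(T^{-1/18}).
\]
The polynomial is largest at $t_*=(3\xi/\kappa)^{1/3}$. At $t$ it falls short of its maximum by
\[
\frac\kappa{12}(t-t_*)^2\bigl((t+t_*)^2+2t_*^2\bigr)\ge\frac\kappa6\,t_*^2(t-t_*)^2 .
\]
Since $t_*$ and $1/t_*$ are $O_P(1)$, \eqref{eq:near} yields $T^{1/6}\hat\theta=t_*(1+O_P(T^{-1/36}))$.
\end{IEEEproof}

The learned first level converges, so with probability tending to one all its training residuals also have norms in $[1/2,3]$.

\begin{theorem}\label{thm:counter}
Consider the laws above, each of which has multiple minimizers in the second level.
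\begin{itemize}
\item[(a)] If $h(\theta)=\gamma\theta^2$ near $0$, then $\Delta(\boldsymbol\Psi(Y),\boldsymbol\Psi(Y'))\toP0$ for any two $P$-samples, even independent ones. Thus (S3) is false.
\item[(b)] If $h(\theta)=\gamma\theta^2\sin(\log^2|\theta|)$ near $0$, then there are $P$-samples $Y,Y'$ that differ in $O(\sqrt T/\log T)$ entries and satisfy $\liminf_T\Prob(\Delta(\Psi_2(Y),\Psi_2(Y'))\ge1)>0$. Thus (S2) is false.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) Since $\theta_*^2$ is of order $T^{-1/3}$, Lemma \ref{lem:asym} gives $\Gamma_T/(\kappa\gamma\theta_*^2)\toP-i$. Both learned levels therefore have deterministic limits.

(b) Write $\Phi(\xi)=\log^2|\theta_*|$. Lemma \ref{lem:asym} gives $\log^2|\hat\theta|=\Phi(\xi)+o_P(1)$, and so
\begin{equation}\label{eq:phase}
\frac{\Gamma_T}{\kappa\gamma\theta_*^2}=-i\sin\Phi(\xi)+o_P(1).
\end{equation}
Uniformly for $x\in[1/2,2]$,
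\begin{equation}\label{eq:slope}
\frac{d\Phi}{dx}(x)=-(1+o(1))\frac{\log T}{9x}.
\end{equation}
Hence $I_T=\{x\in[1,1.1]:\sin\Phi(x)\ge1/2\}$ is a union of $O(\log T)$ intervals whose total length is bounded away from zero. By the Berry--Esseen theorem, $\Prob(\xi\in I_T)$ is also bounded away from zero.

Let $Q=(1+\beta X_0)P$, where $\beta=9\pi/(\sigma^2\sqrt T\log T)$. Couple a $Q$-sample $Y'$ to $Y$ entry by entry, so that each entry differs with probability $O(\beta)$. With probability tending to one, there are $O(\sqrt T/\log T)$ differences. The $\chi^2$-divergence of $Q^{\otimes T}$ from $P^{\otimes T}$ is $(1+\beta^2\sigma^2)^T-1\to0$. Therefore \eqref{eq:phase} also holds for $Y'$ and its statistic $\xi'$.

The difference $\xi'-\xi$ has mean $9\pi/\log T$ and variance $O(\beta)=o(\log^{-2}T)$. On the event $\xi\in I_T$, \eqref{eq:slope} gives $\Phi(\xi')=\Phi(\xi)-\pi/\xi+o_P(1)$. Since $|\pi-\pi/\xi|<0.3$ there,
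\[
\sin\Phi(\xi)\ge0.5,\qquad\sin\Phi(\xi')\le-0.2+o_P(1).
\]
By \eqref{eq:phase}, the two second-level lines then approach those represented by $-i$ and $i$, which are orthogonal. Lemma \ref{lem:couple} converts this pair into two exact $P$-samples with the stated properties.
\end{IEEEproof}

The two limiting lines in (b) are the ones that carry the population residuals. Stability thus fails for the distortion functions as well as for the atoms.

\section{Conclusions}
With unique minimizers, the stability of MLD learning follows from compactness and the fact that an optimal sub-dictionary has almost no ambiguous residuals. Generalization follows in the same way, without uniqueness. For multiple minimizers in the first level, an antichain argument and a small perturbation of the distribution establish the $\sqrt T$ threshold. Neither half of that threshold extends in general to later levels.

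One narrower question is not settled here. The samples in Theorem \ref{thm:counter}(b) are each i.i.d., as (S2) requires, but the changed entries depend on the data. We have neither proved nor refuted (S2) for later levels when the changes must be fresh independent draws at prescribed positions. The original theorem fails under that reading too, since Theorem \ref{thm:counter}(a) covers every pair of i.i.d.\ samples.

\end{document}
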